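# Optimal Unsupervised Detection of Many Changes using Pooled DRE-CUSUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adiga and Tandon proposed to locate changes in a time series by summing the logarithm of a learned density ratio (DRE-CUSUM). Their accuracy guarantee concerns one change and an exactly known ratio. This paper determines how accurately many changes can be located when the ratios must be learned from the unlabeled series. Suppose that $n$ independent observations form segments of length at least $\ell$. Suppose also that every distribution that occurs accounts for at least $N$ observations, possibly scattered over many segments. Let $C^*(N)$ be the best Chernoff exponent attainable by a density ratio learned from $N$ *labeled* samples of each of two distributions. We show that the minimax error for locating all changes is $\log(n/\ell)/(2C^*(N))$, up to factors $1\pm\epsilon$ in the error and in $N$ and a change in the learner's confidence level. The result holds in essentially any statistical model, including models in which the ratio cannot be estimated consistently. The numbers of changes and of distributions are unknown and unrestricted. A version of DRE-CUSUM attains the bound using any supervised learner as a black box. As an application, we obtain the exact minimax constant for high-dimensional Gaussian mean changes.

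## I. Introduction

Consider independent observations $x_1,\dots,x_n$ whose distribution changes at unknown times. If the distributions $P$ and $Q$ on the two sides of a change are known, the cumulative sum (CUSUM) of $\log(dP/dQ)$ rises before the change and falls after it. For unknown distributions, Adiga and Tandon [1] split the series at an arbitrary time, train a density ratio estimator (DRE) on the two parts, and sum its logarithm. They prove an accuracy bound for a single change and the exact ratio. They leave open the accuracy for multiple changes and the effect of learning the ratio from finitely many samples.

An unusual feature of their method is that it trains on the whole series. This is attractive when regimes recur, as in their activity and video data. Each segment may be too short to learn from, while all segments of one regime together form a large sample. Recurrence also causes the failure mode described in [1]: the two sides of a split can contain the same mixture, and then nothing is learned. Pooling the segments of a regime seems to require the segmentation that one is trying to find.

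**Main Contributions:** We show that the missing labels cost nothing to first order, and that no method improves on summing a learned log-ratio. With $\ell$, $N$ and $C^*$ as in the abstract, the optimal error is

$$\alpha^*\approx\frac{\log(n/\ell)}{2\,C^*(N)}.\tag{1}$$

Corollary 1 gives the precise meaning of (1). The case $N=\ell$ is the classical multiple change point problem, and larger $N$ measures recurrence.

- Theorem 1 turns any supervised DRE into an unsupervised estimator with the accuracy in (1).
- Theorem 2 is the converse. If any estimator locates all changes within $\alpha$, then a density ratio with the corresponding exponent can be learned.
- Proposition 1 shows that a black-box method needs $2^{\Omega(N/\ell)}$ trainings. So a few additional splits cannot repair the failure mode in general.
- For Gaussian mean changes of size at least $\Delta$ in dimension $d$, Corollary 2 gives $\alpha^*\sim4\log(n/\ell)\,\big(\Delta^{-2}+2d/(N\Delta^4)\big)$.

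**Related work:** For one change between known distributions, Chernoff information governs the large deviations of the optimal estimator [2]. For multiple changes, optimal or nearly optimal rates are known in particular models, including univariate means [3], high-dimensional means [4] and Lipschitz densities [5]. These results depend on the lengths of adjacent segments and do not exploit recurrence. Learned scores are used in [6], [7]; see also the survey [8]. We know of no earlier result that gives the optimal constant in a general model.

In clustering, Ndaoud [9] showed that the supervised exponent gives the sharp recovery threshold for a two-component Gaussian mixture. The signal-to-noise ratio in Section III has the same form as his. Chernoff bounds for parametric mixtures appear in [10]. Kumar, Pote and Scarlett [11] cluster discrete distributions into a bounded number of groups, optimally up to a logarithmic factor. In these works the units to be clustered are given.

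Learned classifiers yield nearly minimax tests in several specific classes [12]. Multicalibration relates efficient tests on many samples to tests built from single samples [13], [14]. Those reductions control additive error, whereas we must preserve an error exponent with almost no extra data.

Several ideas in our proofs are borrowed. Training on all labelings and then validating appears in [15]. The reweighting rule is modeled on Clarkson's [16]. The converse is a boosting argument in the spirit of [17], [18]. It uses Owen's formula for Shapley values [19] and the forward and reverse martingale argument of [20].

## II. Unsupervised Detection of Multiple Changes

**Problem formulation.** A *model* $\mathcal M$ is a symmetric set of pairs $(P,Q)$ of distinct distributions on a measurable space $\mathcal X$. The observations $x_1,\dots,x_n$ are independent. A *segment* is a maximal interval on which their distribution is constant, and a *regime* is a distribution that occurs. The change points $T_1^*<\dots<T_K^*$ are the first indices of all segments but the first. For $\ell\le N$, the class $\mathcal S=\mathcal S(\mathcal M,\ell,N)$ contains the series in which:

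1. every segment has length at least $\ell$;
2. every regime accounts for at least $N$ observations in total;
3. the regimes of any two consecutive segments form a pair in $\mathcal M$.

We write $Pg=\int g\,dP$, $D$ for Kullback–Leibler divergence, and $M=n/\ell$. All procedures are measurable and may be randomized. We extend the accuracy criterion of [1] to multiple changes.

**Definition 1.** An estimator is *$(\alpha,\beta)$-accurate* if, for every series in $\mathcal S$, with probability at least $1-\beta$ it returns exactly $K$ points and $|\hat T_j-T_j^*|\le\alpha$ for all $j$.

We measure an estimated ratio by the error exponent it guarantees. It need not be close to the true ratio.

**Definition 2.** A *score* is a function $f:\mathcal X\to\mathbb R$, regarded as an estimate of $\log(dP/dQ)$, together with a number $s\in(0,1)$. Its *components* are $g=-sf$ and $g'=(1-s)f$. Its *level* for $(P,Q)$ is

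$$\min\{-\log Pe^{g},\ -\log Qe^{g'}\}.$$

A *learner of size $N$* maps $\lfloor N\rfloor$ samples from $P$ and $\lfloor N\rfloor$ samples from $Q$ to a score. The *learnable Chernoff information* $C^*(N,\delta)$ is the supremum of the levels that a learner of size $N$ can guarantee with probability at least $1-\delta$ on every pair in $\mathcal M$.

By Hölder's inequality, a score of level $C$ satisfies

$$\int dP^{1-s}dQ^{s}\le(Pe^g)^{1-s}(Qe^{g'})^s\le e^{-C}.\tag{2}$$

Thus the level never exceeds the Chernoff information. For mutually absolutely continuous distributions, the true log-ratio with the best $s$ attains it.

Fix $\epsilon\in(0,1/2)$. Throughout, $\alpha$ is an integer, and

$$\epsilon\log n\le\alpha\le\ell\le n^{1-\epsilon},\qquad C_n:=\frac{\log M}{2\alpha}.\tag{3}$$

The terms $o(1)$ in Theorems 1 and 2 tend to zero as $n\to\infty$ and depend only on $n$ and $\epsilon$. In particular, $\mathcal X$ and $\mathcal M$ may vary with $n$.

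**Theorem 1.** *There is a constant $c=c(\epsilon)>2$ such that the following holds when $\ell\ge c\alpha$. Suppose that a learner of size $(1-\epsilon)N$ attains level at least $(1+\epsilon)C_n$ with probability at least $1-\delta$ on every pair in $\mathcal M$. Then Algorithm 1, run with this learner, is $(\alpha,\,J\delta+o(1))$-accurate, where $J=\min\{n/\ell,(n/N)^2\}$.*

The converse needs the model to allow more than two regimes in one series.

**Definition 3.** A model is *rich* if its distributions are dominated by one $\sigma$-finite measure and, for every finite set of them, some distribution forms a pair in $\mathcal M$ with each member of the set.

Any dominated model becomes rich if we add point masses at countably many new symbols and pair each with every other distribution. One sample suffices to learn such a pair at any level, so $C^*$ does not change.

**Theorem 2.** *Let $\mathcal M$ be rich and $\alpha\log^3n\le N\le n/4$. If an $(\alpha,\beta)$-accurate estimator exists, then some learner of size $(1+\epsilon)N$ attains level at least $(1-\epsilon)C_n$ with probability at least $1-50\beta-o(1)$ on every pair in $\mathcal M$.*

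The proofs are in Appendices B and C. The following corollary is immediate.

**Corollary 1.** *Fix $0<\beta\le1/100$. Let $\mathcal M$ be rich, $\ell\ge c\alpha$ and $\alpha\log^3n\le N\le n/4$. For large $n$, an $(\alpha,\beta)$-accurate estimator exists if*

$$2\alpha\,C^*\big((1-\epsilon)N,\ \beta/(2J)\big)>(1+\epsilon)\log(n/\ell),$$

*and none exists if*

$$2\alpha\,C^*\big((1+\epsilon)N,\ 51\beta\big)<(1-\epsilon)\log(n/\ell).$$

The idea behind Theorem 2 is as follows. Among $M$ windows of length $2\alpha+1$, some window looks as though it came from any given distribution within divergence $(1-\epsilon)C_n$ of the truth. An estimator that locates all changes must label these atypical windows correctly. It therefore distinguishes perturbations of $P$ from perturbations of $Q$. Each such distinction gives a weak score, and boosting combines the weak scores without loss in the exponent.

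**Remark 1** (Confidence levels). If $N$ is proportional to $n$, then $J$ is bounded and the two confidence parameters in Corollary 1 differ by a constant factor. In general they differ by a factor $O(n)$. This has no first-order effect when the level of a good learner concentrates, as in Section III.

**Remark 2** (Segment length). The condition $\ell\ge c\alpha$ amounts to $\ell\,C^*\gtrsim\log n$. When $N\ge\ell\log^3n$, Theorem 2 with $\alpha=\ell$ shows that this is necessary up to the constant, even to locate changes within one segment length.

### A. The Pooled DRE-CUSUM Estimator

Put $\zeta=\epsilon/12$ and $\Lambda=\{n^{-2},2n^{-2},\dots,1\}$. A *rescaling* of a score $(g,g')$ is $(\lambda g,\lambda'g')$ with $\lambda,\lambda'\in\Lambda$. It is again the pair of components of a score.

The estimator uses two lemmas, proved in Appendix A. In both, $1/n\le C\le1/\epsilon$ and all constants depend only on $\epsilon$.

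**Lemma 1** (Bounded scores). *There are constants $A$ and $B>1$, and for each $C$ an explicit map from scores to scores, with these properties. The output components are bounded by $A$ in absolute value. The output has level at least $(1-\zeta)C$ for $(P,Q)$ whenever the input satisfies*

$$\inf_{R\le BP}\{D(R\|P)-Rg\}\ge C,\qquad\inf_{R\le BQ}\{D(R\|Q)-Rg'\}\ge C,\tag{4}$$

*where $R$ ranges over probability measures. Every score of level at least $C$ satisfies (4).*

**Lemma 2** (The $C$-test). *There are a constant $\kappa>0$ and an explicit test, applied to a function $g$ with $|g|\le A$ and to $v$ samples from an unknown $P$, such that for large $n$:*

*(a) if $Pe^g>e^{-(1-\zeta)C}$, then $g$ passes with probability at most $e^{-\kappa vC}$;*

*(b) if $Pe^g\le e^{-C}$, then for some $\lambda\in\Lambda$ depending only on $g$, $P$ and $C$, the function $\lambda g$ fails with probability at most $e^{-\kappa vC}$.*

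Cut the series into consecutive blocks of length $b=\lfloor\zeta\ell\rfloor$, ignoring any remainder. The last $v=\lfloor\zeta b\rfloor$ points of each block are *validation points*, and the others are *training points*. Set

$$N'=\lfloor(1-\epsilon)N\rfloor,\qquad k=\lceil N'/(b-v)\rceil,\qquad C^{(i)}=(1-\zeta)^{i-1}(1+\epsilon)C_n.$$

A score *passes on blocks $(i,j)$* if $g$ passes on the validation points of block $i$ and $g'$ passes on those of block $j$. All runs of the learner use the same random seed.

---

**Algorithm 1: Pooled DRE-CUSUM**

*Subroutine* $\mathrm{Separate}(i,j)$:

1. **DRE training.** For every ordered pair of disjoint sets of $k$ blocks outside $[i,j]$, run the learner on the first $N'$ training points of each set. Apply Lemma 1 with $C^{(1)}$ and form all rescalings. Call this indexed family of candidates $\mathcal F$. If it is empty, return nothing.
2. **Reweighting.** Repeat the following $n$ times independently. Assign each block outside $[i,j]$ to one of $k$ rounds, uniformly and independently. Let $\pi_1$ be uniform on $\mathcal F$. In round $t=1,\dots,k$:
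   - Add $n^{31}$ independent draws from $\pi_t$ to a shortlist.
   - Call an ordered pair of blocks of this round *light* if the candidates passing the $C^{(2)}$-test on it have $\pi_t$-mass below $n^{-30}$.
   - Multiply by $n^{28}$ the weight of each candidate that passes on at least one light pair. Normalize to obtain $\pi_{t+1}$.
3. **Verification.** Return the first rescaling of a shortlisted score that passes the $C^{(3)}$-test on $(i,j)$. If there is none, return nothing.

*Change detection:*

1. Flag each $i$ for which $\mathrm{Separate}(i,i+2)$ returns a score.
2. For each flagged $i$ with $i-1$ and $i-2$ unflagged, obtain $f$ from $\mathrm{Separate}(i-1,i+3)$. On the union $Z$ of blocks $i,i+1,i+2$, compute
$$S(t)=\sum_{u\in Z,\ u<t}f(x_u).$$
3. Call $t\in Z$ a *peak* if $S(t)>S(t')$ for all $t'\in Z$ with $|t'-t|>2\alpha$. Output the first peak plus $\alpha$. If there is no score or no peak, output nothing for this $i$.

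---

**Remark 3** (Role of reweighting). There can be $n^{\Theta(N/\ell)}$ candidates, far too many to test on the two blocks beside a change. Reweighting reduces them to a polynomial list that contains a good score for each pair of consecutive regimes. It does so without finding out which blocks share a regime.

**Remark 4** (Role of peaks). When the true change is a peak, the rule $\arg\max_tS(t)$ of [1] is guaranteed to be within $2\alpha$ of it. The rule above is within $\alpha$, which gives the optimal constant.

### B. The Number of Trainings

Algorithm 1 trains the learner $n^{O(N/\ell)}$ times. This is polynomial in the classical case $N=\ell$. The exponential dependence on $N/\ell$ cannot be removed, as we prove in Appendix D.

**Proposition 1.** *Let $\ell\ge c\alpha$ and $N\le n/4$. Suppose that a procedure uses the learner only as an oracle and has the guarantee of Theorem 1 for every model and learner. For large $n$, it makes at least $2^{N'/\ell-2}$ calls in the worst case.*

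## III. Gaussian Mean Changes

In place of experiments, we evaluate (1) in a standard model. Let $\mathcal M$ consist of the pairs $(\mathcal N(\mu,I_d),\mathcal N(\mu',I_d))$ with $\|\mu-\mu'\|\ge\Delta$. This model is rich. Put

$$\rho^2=\frac{\Delta^4}{\Delta^2+2d/N}.$$

**Proposition 2.** *If $\rho=O(1)$ and $N\rho^2/\log n\to\infty$, then $C^*(N,\delta)=(1+o(1))\rho^2/8$ uniformly for $n^{-2}\le\delta\le0.6$.*

The proof is in Appendix E. It involves only the supervised two-sample problem.

**Corollary 2.** *Let*

$$\alpha_0=4\log\frac n\ell\left(\frac1{\Delta^2}+\frac{2d}{N\Delta^4}\right).$$

*Suppose that $\rho=O(1)$, $\alpha_0\ll\ell\le n^{1-\Omega(1)}$, $\ell\le N\le n/4$ and $N\gg\alpha_0\log^3n$. For fixed $0<\beta\le1/100$, the smallest $\alpha$ admitting an $(\alpha,\beta)$-accurate estimator is $(1+o(1))\alpha_0$.*

*Proof.* Multiplying $N$ by $1\pm\epsilon$ multiplies $\rho^2$ by a factor between $1$ and $1\pm\epsilon$. Apply Corollary 1 and Proposition 2 with $\alpha=\lceil(1+4\epsilon)\alpha_0\rceil$ and with $\alpha=\lfloor(1-3\epsilon)\alpha_0\rfloor$. Then let $\epsilon\to0$. ∎

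For example, take $\Delta=1$, $d=N=n/4$ and $\ell=\log^2n$. The optimal error is $(12+o(1))\log n$. In contrast, two adjacent segments of this length, viewed alone, cannot be distinguished from a homogeneous stretch. That would require lengths of order $\sqrt n$ [21].

## IV. Discussion and Future Work

Theorems 1 and 2 reduce the accuracy of multiple change detection to the Chernoff exponent that a density ratio can achieve after supervised training. The relevant training size is the total time spent in a regime, however that time is divided into segments. In the range (3), this answers the questions of [1] on multiple changes and on sample complexity. Several questions are not settled here.

a) The constant in the condition $\ell\ge c\alpha$ is not sharp. The confidence levels in Corollary 1 also do not match when $N=o(n)$.

b) Algorithm 1 takes $\ell$, $N$ and $\alpha$ as inputs and is not practical. By Proposition 1, an efficient method for large $N/\ell$ must use the structure of its model or learner.

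c) The proofs require independent observations and are offline. Dependent data and online detection would need further ideas.

## Appendix A: Proofs of Lemmas 1 and 2

We use the Donsker–Varadhan inequality $D(R\|P)-Rg\ge-\log Pe^g$.

**Proof of Lemma 1.** This inequality gives the last assertion. For the rest, assume (4) and put $\tau=\zeta/2$ and $C'=(1-\tau)C$. Two functions are the components of a score with parameter $s$ exactly when $(1-s)g+sg'=0$.

*Step 1: move $s$ into $[\tau,1-\tau]$.* If $s<\tau$, let $a=\frac{s(1-\tau)}{\tau(1-s)}<1$ and replace $(g,g')$ by

$$\big(g+\tau C,\ \ ag'-(1-\tau)C\big).$$

This is a score with parameter $\tau$. It satisfies (4) with $C'$ in place of $C$, because $D(R\|Q)-aRg'\ge a(D(R\|Q)-Rg')\ge0$. The case $s>1-\tau$ is symmetric.

*Step 2: truncate.* Let $\sigma=\tau e^{-1/\epsilon}$, $H=2\sigma^{-1/\tau}$ and $B=He^{1/\epsilon}$. Put $u=\min(e^g,H)$ and $u'=\min(e^{g'},H)$. Suppose that $Pu>e^{-C'}$. Then $dR=u\,dP/Pu$ satisfies $R\le BP$, and

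$$C'\le D(R\|P)-Rg\le D(R\|P)-R\log u=-\log Pu<C',$$

a contradiction. So $Pu\le e^{-C'}$, and likewise $Qu'\le e^{-C'}$.

*Step 3: smooth.* Put $\bar u=\sigma+(1-\sigma)u$ and $\bar u'=\sigma+(1-\sigma)u'$. Since $\sigma(1-e^{-C'})\le\sigma C'\le e^{-C'}(e^{\tau C'}-1)$, both $P\bar u$ and $Q\bar u'$ are at most $e^{-(1-\tau)C'}\le e^{-(1-\zeta)C}$.

Moreover, $\bar u^{1-s}\bar u'^{\,s}\ge1$ everywhere. Where neither function was truncated, this follows from $\bar u\ge u^{1-\sigma}$ and $\bar u'\ge u'^{\,1-\sigma}$. Where one was truncated, the product is at least $(H/2)^\tau\sigma=1$.

Output the components $\log\bar u$ and $-\frac{1-s}{s}\log\bar u$. The second is at most $\log\bar u'$, so the level is at least $(1-\zeta)C$. Whether or not (4) holds, both components are bounded by $A=\tau^{-1}\log H$. ∎

**Proof of Lemma 2.** Put $Y=e^A$, $\theta=\zeta e^{-1/\epsilon}/4$ and $\eta=\theta/(3Y)$. Let $a=1-e^{-C}$ and $a'=1-e^{-(1-\zeta)C}$, so that $a-a'\ge4\theta C$. With $y=e^g-1$, the test passes if the sample mean of $y+\eta y^2$ is at most $-a'-\theta C$.

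(a) Here $Py>-a'$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$,

$$Pe^{-\eta(y+\eta y^2)}\le1-\eta Py\le e^{\eta a'}.$$

Markov's inequality bounds the probability of passing by $e^{-\eta\theta vC}$.

(b) Let $\lambda_0\in(0,1]$ be the smallest solution of $Pe^{\lambda_0g}=e^{-C}$, and put $u=e^{\lambda_0g}$. The derivative of $\lambda\mapsto Pe^{\lambda g}$ at $\lambda_0$ is nonpositive, so $P(u\log u)\le0$. On $[0,Y]$ we have $(u-1)^2\le2Y(u\log u-u+1)$. Hence $P(u-1)^2\le2Ya\le2YC$.

Round $\lambda_0$ up to $\lambda\in\Lambda$. This changes $u$ by at most $AYn^{-2}=o(C)$. For large $n$, the function $y=e^{\lambda g}-1$ therefore has $Py\le-a+\theta C$ and $Py^2\le3YC$.

So $y+\eta y^2$ has mean at most $-a'-2\theta C$, second moment at most $12YC$, and absolute value at most $2Y$. Bernstein's inequality bounds the probability of failing by $e^{-\kappa vC}$ for a constant $\kappa$, which we take below $\eta\theta$. ∎

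## Appendix B: Proof of Theorem 1

We have $C^{(4)}\ge(1+\epsilon/2)C_n$. Also $vC_n\ge\zeta^2\epsilon\,\ell\log n/(4\alpha)$ for large $n$. Choose $c$ so that both error probabilities in Lemma 2 are at most $p=n^{-100}$ for the tests in Algorithm 1.

For the analysis, run all calls $\mathrm{Separate}(i,j)$ with $j-i\in\{2,4\}$. There are at most $2n$ of them. A block is *pure* if it lies in one segment. A call *brackets* a change if that change point lies in a block strictly between $i$ and $j$. Since $\ell\ge24b$, blocks $i$ and $j$ are then pure and carry the two regimes of that change.

*Step 1: returned scores are valid.* The shortlist of a call is independent of blocks $i$ and $j$. It has at most $n^{33}$ entries and $n^{37}$ rescalings. By Lemma 2(a), the following holds except with probability $4n^{38}p$:

> (V) Whenever blocks $i$ and $j$ are pure, with regimes $P$ and $Q$, any score returned by the call has level at least $C^{(4)}$ for $(P,Q)$.

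By (2), no score has positive level for $(P,P)$. So under (V), nothing is returned when the two regimes are equal.

*Step 2: a good candidate exists.* Call a block *interior* if its index differs by more than 3 from that of every block containing a change point. Interior blocks are pure and lie outside $[i,j]$ in every bracketing call.

A segment of length $L$ contains at least $L/b-9\ge(1-9\zeta)L/b$ interior blocks. Each regime $P$ therefore has at least $(1-9\zeta)(1-\zeta)N\ge N'$ training points in interior blocks, and so has at least $k$ interior blocks. Let $U_P$ be the first $k$. These sets are not random.

At most $J$ distinct ordered pairs $(P,Q)$ occur as consecutive regimes. Except with probability $J\delta$, the learner trained on $(U_P,U_Q)$ attains level $C^{(1)}$ for all of them. The scores produced by Lemma 1 then have level at least $C^{(2)}$.

By Lemma 2(b), except with further probability $n^2p$, each such pair has a candidate $f^*_{PQ}$ that passes the $C^{(2)}$-test on every pair of blocks in $U_P\times U_Q$. This candidate belongs to $\mathcal F$ in every bracketing call.

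*Step 3: false passes have little weight.* Say that a candidate *passes falsely* on a pure block with regime $P$ if one of its components $h$ passes the $C^{(2)}$-test there although $Pe^h>e^{-C^{(3)}}$.

Fix a call, a repetition and its assignment of blocks. The candidates and $\pi_t$ depend only on the training points, the seed, and the validation points of earlier rounds. They are independent of the validation points of round $t$. By Lemma 2(a), the expected $\pi_t$-mass of candidates passing falsely on a given pure block of round $t$ is at most $2p$.

Apply Markov's inequality and a union bound over calls, repetitions and blocks. Except with probability $4n^{34}p$, all these masses are at most $n^{-31}$.

*Step 4: the shortlist contains a good score.* Fix a call that brackets a change from $P$ to $Q$. Call a round *useful* if it contains a block of $U_P$ and a block of $U_Q$. A given round is useful with probability at least $(1-1/e)^2>0.39$. So a given repetition has at least $k/4$ useful rounds with probability at least $1/6$. Except with probability $(5/6)^n$, some repetition does. Fix one.

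In each useful round, choose a pair of its blocks from $U_P\times U_Q$. Suppose that all the chosen pairs are light. In any round, the candidates whose weight is multiplied have total mass at most $n^2\cdot n^{-30}$, so the normalizing factor is at most 2. Also $|\mathcal F|\le n^{2k+4}\le n^{6k}$. By Step 2, the weight of $f^*_{PQ}$ is multiplied in every useful round. Hence

$$\pi_{k+1}(f^*_{PQ})\ge n^{-6k}\,n^{28k/4}\,2^{-k}>1,$$

which is impossible.

So in some round $t$, the candidates passing on the chosen pair have mass at least $n^{-30}$. By Step 3, candidates of level at least $C^{(3)}$ for $(P,Q)$ have $\pi_t$-mass at least $n^{-30}-2n^{-31}\ge n^{-30}/2$. One of them is shortlisted except with probability $e^{-n/2}$. By Lemma 2(b), one of its rescalings passes verification except with probability $2p$.

A union bound over the calls now shows that, except with probability $J\delta+o(1)$, (V) holds and every bracketing call returns a score.

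*Step 5: detection.* Work on this event, and let a change point lie in block $j$. The index $j-1$ is flagged, because its call brackets the change. Conversely, by (V), an index $i$ can be flagged only if one of the blocks $i,i+1,i+2$ contains a change point. Distinct changes are at least 24 blocks apart. The algorithm therefore processes exactly one index $i\in\{j-2,j-1,j\}$ for each change, and no other index. The call $\mathrm{Separate}(i-1,i+3)$ brackets that change and returns a score of level at least $C^{(4)}$.

*Step 6: localization.* Fix a change $T^*$ and one of the three possible values of $i$. The result of $\mathrm{Separate}(i-1,i+3)$ is independent of the observations in $Z$. Condition on a result of level at least $C^{(4)}$. Within $Z$, the processes

$$\exp\Big(mC^{(4)}+\sum_{u=T^*-m}^{T^*-1}g(x_u)\Big),\qquad\exp\Big(mC^{(4)}+\sum_{u=T^*}^{T^*+m-1}g'(x_u)\Big)$$

are nonnegative supermartingales in $m$ that start at 1. If $T^*$ is not a peak, one of the two sums is nonnegative for some $m>2\alpha$. By Ville's maximal inequality, this has probability at most $2e^{-2\alpha C^{(4)}}\le2M^{-1-\epsilon/2}$.

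Summing over at most $M$ changes and three values of $i$ gives $6M^{-\epsilon/2}=o(1)$. Finally, any two peaks are within $2\alpha$ of each other. If $T^*$ is a peak, the first peak lies in $[T^*-2\alpha,T^*]$, and the output is within $\alpha$ of $T^*$. ∎

## Appendix C: Proof of Theorem 2

Put $w=2\alpha+1$ and $C=(1-3\zeta)C_n$. For large $n$ we have $wC\le(1-2\zeta)\log M$. With $B$ from Lemma 1, define for bounded $G$

$$\mathcal R_P=\{R\le BP:\ D(R\|P)\le C\},\qquad\phi_P(G)=\inf_{R\in\mathcal R_P}\{D(R\|P)-RG\}.$$

**Lemma 3** (Tilts). *The infimum is attained by a measure $R_G$ with density $\min(B,e^{\lambda G+\nu})$ with respect to $P$, for some $\lambda\in(0,1]$ and $\nu\in\mathbb R$. Moreover:*

*(a) $\phi_P(G+h)\ge\phi_P(G)-\log R_Ge^h$ for bounded $h$;*

*(b) if $\phi_P(G)\ge C$, then $D(R\|P)-\lambda RG\ge C$ for all $R\le BP$.*

*Proof.* For $\lambda\in[0,1]$, let $R^\lambda$ have density $u=\min(B,e^{\lambda G+\nu})$. The normalizing constant $\nu$ is unique and continuous in $\lambda$, and $R^0=P$. If $R\le BP$ has density $u_R$, then $(u_R-u)(\log u-\lambda G-\nu)\ge0$ pointwise. Integration gives

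$$D(R\|P)-\lambda RG\ge D(R^\lambda\|P)-\lambda R^\lambda G+D(R\|R^\lambda).$$

Take $\lambda=1$ if $D(R^1\|P)\le C$. Otherwise take the smallest $\lambda$ with $D(R^\lambda\|P)=C$. Let $\phi=D(R^\lambda\|P)-R^\lambda G$. In both cases,

$$D(R\|P)-\lambda RG\ge\lambda\phi+(1-\lambda)C+D(R\|R^\lambda).\tag{5}$$

For $R\in\mathcal R_P$, this implies $D(R\|P)-RG\ge\phi+D(R\|R^\lambda)$. So $R_G=R^\lambda$ attains the infimum and $\phi=\phi_P(G)$. Subtracting $Rh$ and applying Donsker–Varadhan gives (a). Inequality (5) gives (b). ∎

**Lemma 4** (Weak scores). *For every $\psi:\mathcal X^w\to[0,1]$ there is an explicit map from $2w$ pairs $(Y_i,Z_i)$ to a function $h:\mathcal X\to[0,1]$ with the following property. Let the pairs be independent with law $R_0\otimes R_1$. Then $\Gamma=R_1h-R_0h$ and $V=\mathrm{Var}_{R_0}h+\mathrm{Var}_{R_1}h$ satisfy*

$$\mathbb E[w\Gamma]=R_1^{\otimes w}\psi-R_0^{\otimes w}\psi,\qquad\mathbb E[(w\Gamma)^2]\le25,\qquad\mathbb E[wV]\le4.$$

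*Proof.* We may symmetrize $\psi$. Given the pairs, let $\xi_i$ equal $Z_i$ with probability $p$ and $Y_i$ otherwise, independently over $i$. Write $\mathbb E_p$ for expectation over these choices. For a set $S$ of $w-1$ indices, put

$$h_S(x)=\int_0^1\mathbb E_p\,\psi(x,\xi_S)\,dp.$$

For $|U|=w$ and $i\in U$, put $d_{i,U}=h_{U\setminus i}(Z_i)-h_{U\setminus i}(Y_i)$. Then $d_{i,U}=\int_0^1\partial_i(p)\,dp$, where $\partial_i(p)$ is the derivative of $\mathbb E_p\psi(\xi_U)$ with respect to the $i$th choice probability.

Bessel's inequality for the standardized choice indicators gives $p(1-p)\sum_i\partial_i(p)^2\le1/4$. The chain rule and Minkowski's inequality then give

$$\sum_{i\in U}d_{i,U}=\psi(Z_U)-\psi(Y_U),\qquad\Big(\sum_{i\in U}d_{i,U}^2\Big)^{1/2}\le\int_0^1\frac{dp}{2\sqrt{p(1-p)}}\le2.\tag{6}$$

For $w<j\le2w$, let $h_j$ be the average of $h_S$ over $S\subset\{1,\dots,j-1\}$. Define $h=w^{-1}\sum_jh_j$ and $d_j=h_j(Z_j)-h_j(Y_j)$. Exchangeability, (6) and Jensen's inequality give

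$$\mathbb Ed_j=(R_1^{\otimes w}\psi-R_0^{\otimes w}\psi)/w,\qquad\mathbb Ed_j^2\le4/w.$$

Given the first $j-1$ pairs, $d_j$ has mean $\Gamma_j=R_1h_j-R_0h_j$ and variance $\mathrm{Var}_{R_0}h_j+\mathrm{Var}_{R_1}h_j$. Since $w\Gamma=\sum_j\Gamma_j$ and variance is convex, the first and third claims follow.

For the second claim, let $\mathcal G_j$ be the $\sigma$-field of events invariant under permutations of the first $j$ pairs. These fields decrease in $j$, and $d_j$ is $\mathcal G_{j-1}$-measurable. The variable $e_j=\mathbb E[d_j\mid\mathcal G_j]$ is the average of $d_{i,U}$ over $i\in U\subset\{1,\dots,j\}$. So $|e_j|\le1/w$ by (6). Now write

$$w\Gamma=\sum_j(\Gamma_j-d_j)+\sum_j(d_j-e_j)+\sum_je_j.$$

The first sum consists of martingale differences and the second of reverse martingale differences. Each has $L^2$ norm at most $(\sum_j\mathbb Ed_j^2)^{1/2}\le2$. The third is at most 1 in absolute value. ∎

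We now prove the theorem. We may assume that $\beta\le1/2$.

*Step 1: a decoder for one pair.* Let

$$q=\max\{1,\lfloor N/(\ell\log^3n)\rfloor\},\qquad r=\lfloor n/(4N)\rfloor.$$

Then $qr\ge M/(16\log^3n)$ and $qw\le6N/\log^3n$.

An *episode* for $(P,Q)$ repeats the following pattern $q$ times: $\lceil N/q\rceil$ samples from $P$, a *window* of $w$ samples, and $\lceil N/q\rceil$ samples from $Q$. Each window has an independent fair label, $P$ or $Q$, which gives the distribution of its samples. For large $n$, an episode has length at most $3N$. A *decoder* sees an episode and succeeds if it outputs all $q$ labels correctly.

Let $\Pi$ be a finitely supported prior on $\mathcal M$. By richness, some $F$ forms a pair with every distribution appearing in $\Pi$. Draw $r$ pairs independently from $\Pi$ and generate an episode for each. Follow each episode by at least $N$ samples from $F$, so that the total length is $n$. The resulting series belongs to $\mathcal S$.

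The number and order of the changes are fixed. The two possible positions of the change at a window differ by $w>2\alpha$. So the accurate estimator recovers all window labels with probability at least $1-\beta$. The episodes are independent, so the Bayes probability of recovering all labels is the $r$th power of that for one episode. The latter is therefore at least $(1-\beta)^{1/r}\ge1-2\beta/r$.

We use the minimax theorem [22] in this form: $\max_x\inf_y=\inf_y\max_x$ for a function on a product of convex sets that is affine in each variable and continuous in $x$, with $x$ ranging over a compact set. Since the model is dominated, randomized decoders form a convex weak-$*$ compact set, and the success probability is affine and continuous on it. Hence one decoder fails with probability at most $2\beta/r$ for every $(P,Q)\in\mathcal M$.

Now fix $(P,Q)$. The learner fills the positions outside the windows with its labeled samples and fixes the decoder's seed. By Markov's inequality, except with probability $50\beta$, the decoder's conditional failure probability is at most $1/(25r)$. From now on we condition on such a choice.

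*Step 2: the decoder separates tilts.* Fill the $q$ windows with fresh samples according to fresh fair labels. For $x\in\mathcal X^w$, let $\psi(x)$ be the fraction of indices $j$ such that the decoder labels window $j$ as $Q$ when that window is replaced by $x$. We claim that, for large $n$ and all $R_0\in\mathcal R_P$ and $R_1\in\mathcal R_Q$,

$$\mathbb E\big[R_1^{\otimes w}\psi-R_0^{\otimes w}\psi\big]\ge1/2.\tag{7}$$

Consider the *planted* experiment in which one uniformly chosen window is drawn from $R_0^{\otimes w}$ if its label is $P$, and from $R_1^{\otimes w}$ if its label is $Q$. Relative to the original experiment, the labels and windows have density $q^{-1}\sum_jL_j$. Here $L_j$ is the likelihood ratio of window $j$ given its label. In the original experiment the $L_j$ are independent with mean 1.

For the planted window, $\log L_j$ has conditional mean at most $wC\le(1-2\zeta)\log M$ given its label. Its conditional variance is $O(wC)$, because $u\log^2u=O(u\log u-u+1)$ on $[0,B]$. By Chebyshev's inequality, $L_j>M^{1-\zeta}$ has probability $o(1)$ for this window.

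Truncate each $L_j$ at $M^{1-\zeta}$ and apply Cauchy–Schwarz. The planted probability that the decoder fails is at most

$$o(1)+\Big(\frac{1+M^{1-\zeta}/q}{25r}\Big)^{1/2}\le\frac15+o(1)\le\frac14.$$

The probability of mislabeling the planted window is $\frac12\mathbb E[R_0^{\otimes w}\psi+1-R_1^{\otimes w}\psi]$. This proves (7).

*Step 3: boosting.* We first describe an ideal procedure that knows $P$ and $Q$. Put

$$\Phi(G)=\phi_P(G)+\phi_Q(-G),\qquad\eta=1/\log n,\qquad I=\lceil12\log^2n\rceil.$$

Start from $G_0=0$, for which $\Phi(G_0)=0$. In round $t=1,\dots,I$:

1. Let $R_0$ and $R_1$ be the minimizers of Lemma 3 for $(P,G_{t-1})$ and $(Q,-G_{t-1})$.
2. Build a fresh $\psi$ as in Step 2.
3. Draw $2w$ samples from each of $R_0$ and $R_1$ by rejection sampling from fresh samples of $P$ and $Q$.
4. Obtain $h_t$ from Lemma 4 and set $G_t=G_{t-1}+\eta h_t$.

Let $\Gamma_t$ and $V_t$ be the quantities of Lemma 4 for round $t$. Lemma 3(a) and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

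$$\Phi(G_t)-\Phi(G_{t-1})\ge-\log R_0e^{\eta h_t}-\log R_1e^{-\eta h_t}\ge\eta\Gamma_t-\eta^2V_t.$$

Given the earlier rounds, $w\Gamma_t$ has mean at least $1/2$ by (7) and second moment at most 25. Also $wV_t$ has conditional mean at most 4. Chebyshev's inequality for martingales gives $\sum_tw\Gamma_t\ge I/3$ except with probability $O(1/I)$. Markov's inequality gives $\eta\sum_twV_t\le I/6$ except with probability $24\eta$. So with probability $1-o(1)$,

$$w\Phi(G_I)\ge\eta I/6\ge2\log n\ge2wC.$$

On this event, let $a=C-\phi_P(G_I)$, which lies in $[0,C+\eta I]$. Then $\phi_P(G_I-a)=C$ and $\phi_Q(a-G_I)\ge C$. By Lemma 3(b), there are $\lambda_0,\lambda_1\in(0,1]$ such that the score with components

$$g=\lambda_0(G_I-a),\qquad g'=\lambda_1(a-G_I)$$

satisfies (4). Round $a,\lambda_0,\lambda_1$ up to multiples of $n^{-2}$. This changes the components by $O(n^{-2}\log n)$, so (4) still holds with $(1-\zeta)C$ in place of $C$. Lemma 1 then gives a bounded score of level at least $(1-\zeta)^2C$.

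*Step 4: removing the knowledge of $P$ and $Q$.* Rejection sampling attaches a uniform variable $U$ to each proposal $x$ and accepts when

$$\log(BU)\le\pm\lambda G_{t-1}(x)+\nu.$$

Each proposal is accepted with probability $1/B$. So $\lceil4Bw\rceil$ proposals per distribution suffice in every round, except with probability $2Ie^{-w/2}=o(1)$.

The learner does not know $\lambda$ or $\nu$. However, the accepted proposals are those whose points $(G_{t-1}(x),\log U)$ lie below a line. There are at most $n^2$ such subsets. The learner follows every choice of the two subsets in every round, discarding branches with too few accepted points. It also tries all grid values of $a,\lambda_0,\lambda_1$, applies Lemma 1, and forms all rescalings. This produces $\exp(O(\log^3n))$ candidates. With probability $1-o(1)$, they include every rescaling of the score from Step 3.

Finally, the learner applies the $(1-\zeta)^2C$-test to both components of every candidate, using $\lfloor\epsilon N/2\rfloor$ fresh samples from each distribution. It returns a candidate that passes, or the zero score if there is none. Since $NC=\Omega(\log^4n)$, Lemma 2 and a union bound show that, with probability $1-o(1)$, some candidate passes and every passing candidate has level at least

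$$(1-\zeta)^3C\ge(1-\epsilon)C_n.$$

The number of samples used from each distribution is at most

$$N+q+I\big(qw+\lceil4Bw\rceil\big)+\epsilon N/2=\big(1+\epsilon/2+O(1/\log n)\big)N,$$

which is below $(1+\epsilon)N$ for large $n$. ∎

## Appendix D: Proof of Proposition 1

Color the symbols of $\mathcal X=\{1,\dots,H\}$ with independent fair coins. Let $P$ and $Q$ be uniform on the two color classes, and let $\mathcal M=\{(P,Q),(Q,P)\}$.

Define a learner as follows. Suppose that its $2N'$ inputs are distinct, with one color throughout the first sample and the other throughout the second. Then it returns a large multiple of the $\pm1$ color function, positive on the first sample, with $s=1/2$. Otherwise it returns $f=0$. Its failure probability $\delta$ tends to zero as $H\to\infty$.

Cut the series into $\lfloor M\rfloor$ pieces with lengths in $[\ell,2\ell)$, and assign $P$ or $Q$ to each by a fair coin. The series belongs to $\mathcal S$ with probability $1-o(1)$. For fixed $n$ and $H\to\infty$, this experiment is within vanishing total variation of the following one. The observations are distinct uniform symbols, each colored by the coin of its piece. All other symbols have their own coins.

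Run the procedure against the oracle that always returns $f=0$. Its queries and output are then independent of the coins. A query with distinct inputs involves at least $N'/\ell$ coins. So the true oracle would answer it differently with probability at most $2^{1-N'/\ell}$.

Since $2\alpha<\ell$, a fixed output is accurate for at most two assignments of the pieces. A procedure making $t$ calls therefore succeeds with probability at most $t\,2^{1-N'/\ell}+o(1)$. The guarantee requires success probability $1-o(1)$, and the claim follows. ∎

## Appendix E: Proof of Proposition 2

*Lower bound on $C^*$.* Let $\bar x$ and $\bar y$ be the two sample means and $\theta=\mu-\mu'$. Put $e=(\bar x-\bar y)/\|\bar x-\bar y\|$ and $z=(\bar x+\bar y)/2$. These are independent, and $\bar x-\bar y\sim\mathcal N(\theta,2I_d/N)$.

Since $\log n/N=o(\rho^2)$ and $\rho\le\Delta$, Gaussian and chi-square tail bounds give, with probability at least $1-n^{-2}$,

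$$\langle e,\theta\rangle\ge\frac{(1-o(1))\|\theta\|^2}{\sqrt{\|\theta\|^2+2d/N}}\ge(1-o(1))\rho,\qquad\Big|\Big\langle e,z-\frac{\mu+\mu'}2\Big\rangle\Big|=o(\rho).$$

So $\langle e,\mu-z\rangle$ and $\langle e,z-\mu'\rangle$ both exceed a deterministic number $a=(1-o(1))\rho/2$. The score $f(x)=2a\langle e,x-z\rangle$ with $s=1/2$ then has level at least $a^2/2=(1-o(1))\rho^2/8$.

*Upper bound on $C^*$.* By passing to subsequences, assume that $d$ is bounded or that $d\to\infty$. If $d$ is bounded, then $\rho\sim\Delta$, and (2) gives $C^*\le\Delta^2/8$.

If $d\to\infty$, take $\mu=-\mu'=\theta/2$ with $\theta\sim\mathcal N(0,\sigma^2I_d)$. Choose $\sigma^2=(1+o(1))\Delta^2/d$ so that $\|\theta\|\ge\Delta$ with probability $1-o(1)$. The posterior is $\mathcal N(\bar\theta,\tau^2I_d)$ with $\tau^{-2}=\sigma^{-2}+N/2$. It satisfies

$$\tau^2\le2/N,\qquad d\tau^4=O(\rho^2/N),\qquad\|\bar\theta\|^2/\rho^2\to1\ \text{ in probability}.$$

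Suppose that a learner attains level $C$ with probability at least $0.4$ on every pair. Then we can fix data and a seed for which $\|\bar\theta\|\sim\rho$ and the returned score has level at least $C$ on a set of $\theta$ with posterior probability at least $1/4$. Let $\bar P$ and $\bar Q$ be the posterior averages of $P$ and $Q$ conditional on this set. By linearity, the score has level at least $C$ for $(\bar P,\bar Q)$.

These two distributions are reflections of each other. So $\int d\bar P^{1-s}d\bar Q^s$ is convex in $s$ and symmetric about $1/2$. Now (2) gives

$$C\le-\log\int\sqrt{d\bar P\,d\bar Q}.\tag{8}$$

The conditional law of $\xi=(\theta-\bar\theta)/2$ is at most $4\,\mathcal N(0,\tau^2I_d/4)$. Let $W=\langle\xi,\xi'\rangle$ for an independent copy $\xi'$. Then

$$\chi^2\big(\bar P\,\|\,\mathcal N(\bar\theta/2,I_d)\big)=\|\mathbb E\xi\|^2+\mathbb E[e^W-1-W]\le\tau^2+16\big[(1-\tau^4/16)^{-d/2}-1\big]=O(1/N).$$

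Thus $\bar P$ and $\bar Q$ are within Hellinger distance $O(N^{-1/2})=o(\rho)$ of $\mathcal N(\bar\theta/2,I_d)$ and $\mathcal N(-\bar\theta/2,I_d)$. The Hellinger affinity of these two Gaussians is $e^{-\|\bar\theta\|^2/8}$. Since $\rho=O(1)$, the triangle inequality and (8) give $C\le(1+o(1))\rho^2/8$. ∎
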